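\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\Ex}{\mathbf E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mF}{\mathcal F}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{{\rm sign}}
\newcommand{\conv}{{\rm conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A contraction principle for Rademacher chaos\\ and degenerate $U$-processes in pairwise learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a contraction principle for the Rademacher chaos of order two, which controls the degenerate part of the empirical risk in ranking and other pairwise problems. Composition with a loss multiplies the chaos complexity of a class by the Lipschitz constant and adds a term determined by the second modulus of smoothness of the loss. For smooth losses the degenerate part is of order $1/n$ on kernel balls, and at most of order $(\log\log n)/n$ on $l_1$-balls and on smooth norm-bounded networks of any width. Entropy bounds give only $1/\sqrt n$ in this generality. A lower bound, valid for every loss, shows that the additional term is necessary.
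\end{abstract}

\section{Introduction}
\label{intro}

Most generalization bounds for surrogate losses contain a step in which the loss is removed. For sums of independent variables this step is the contraction principle \citep{ledtal:91}: composing a class with an $L$-Lipschitz function multiplies its Rademacher average by at most $L$. In ranking, metric learning and link prediction the loss is paid on pairs of objects. A second quantity then appears, the Rademacher chaos of order two, and it has lacked such a principle. In this paper we supply one and show that its dependence on the loss is sharp. We first describe the setting.

Let $Z_1,\ldots,Z_n$, $n\ge 2$, be independent with a common distribution $P$ on a space $\mZ$. Let $\mF$ be a class of real functions on $\mZ^2$ and let $\phi:\R\times\mZ^2\to\R$ be a loss. We write $\phi_f(u)=\phi(f(u),u)$ for $u\in\mZ^2$ and $\phi\circ\mF=\{\phi_f:f\in\mF\}$. The risk and the empirical risk are
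$$
Q(f)=\Ex\,\phi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\phi_f(Z_i,Z_j).
$$
For example, in linear ranking $z=(x,y)$ and, for a function $\phi$ of one variable,
\begin{equation}
\label{rank}
\phi_\theta(z,z')=\phi\big(\sign(y-y')\,\langle\theta,x-x'\rangle\big).
\end{equation}

For a kernel $h$ put $\bar h(z)=\Ex h(z,Z_1)+\Ex h(Z_1,z)$. The Hoeffding decomposition
\begin{equation}
\label{hoeff}
Q_n(f)-Q(f)=\frac1n\sum_{i=1}^n\big[\bar\phi_f(Z_i)-2Q(f)\big]+D_n(\phi_f)
\end{equation}
splits the estimation error into an ordinary empirical process and the degenerate $U$-statistic
$$
D_n(h)=\frac1{n(n-1)}\sum_{i\ne j}h(Z_i,Z_j)-\frac1n\sum_{i=1}^n\bar h(Z_i)+\Ex h(Z_1,Z_2).
$$
The first term in \eqref{hoeff} involves only conditional expectations of the loss, whose variance can be much smaller than that of the loss itself. This is the source of the fast rates of \citet{clv:08}. To use it one needs $D_n(\phi_f)$, which is of order $1/n$ for a single $f$, to remain small uniformly over $\mF$. After symmetrization this is a question about the chaos $\sup_f\sum_{i,j}\eps_i\eps_j'\phi_f(z_i,z_j')$. Here and below $\eps_i,\eps'_j$ are independent uniform signs.

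Two general methods are in use. The first is chaining, which bounds the chaos through the entropy of the class \citep{nolan:87,arcones:93,clv:08,ying:10,rej:12}; for recent versions see \citet{zhou:23} and \citet{minsker:26}. It gives the order $1/n$ when the integral of the logarithm of the covering numbers converges, as it does for VC classes. For a ball of radius $B$ in a space of unrestricted dimension this logarithm is of order $B^2/t^2$ at scale $t$, and the truncated integral gives only $B/\sqrt n$. The second method writes the $U$-statistic as an average of sums of independent variables \citep{hoeffding:63} and applies the ordinary contraction principle to each sum. It is dimension-free, but again gives $B/\sqrt n$. \citet{rej:15} treats the Lasso in this way and notes that no counterpart of the contraction principle is available for the chaos. Without the loss, the chaos of the same balls is of order $1/n$ by a one-line computation.

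Our main result (Theorem \ref{main}) describes what the loss costs. Let $R$ be the worst-case Rademacher average of $\mF$, typically $B/\sqrt n$, and let $\omega$ be the second modulus of smoothness of $\phi$. Informally,
$$
\sup_{f\in\mF}|D_n(\phi_f)|\ \lesssim\ L\cdot(\text{chaos of }\mF)+\omega(R).
$$
This holds with universal constants for Hilbert balls, and up to a factor $\log\log n$ for arbitrary classes. The loss need not be convex. For the logistic, exponential, sigmoid and squared hinge losses $\omega(R)$ is of order $R^2$, so the rate improves from $1/\sqrt n$ to essentially $1/n$. Theorem \ref{lower} shows that the term $\omega(R)$ is present for every loss, already in the model \eqref{rank}. In particular, no argument that uses only the Lipschitz constant can improve on $1/\sqrt n$.

The square of a first-order complexity also appears in the optimistic rates of \citet{srebro:10} for smooth losses, and in the bound of \citet{kmr:14} for chaoses of the form $\|A\eps\|^2$. These are the closest results in spirit, but neither concerns composition inside a chaos. Our proof applies generic chaining \citep{talagrand:05} to the tangent lines of the loss, so that each link of the chain is itself a supremum of chaoses.

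Section \ref{AandM} states the contraction principle and its consequence for $U$-processes. Section \ref{discussion} gives examples and the lower bound, and Section \ref{conclusions} says what remains open. The upper bounds are proved in Appendices \ref{stochar} and \ref{detar}.

\section{Assumptions and main result}
\label{AandM}

Throughout, $C$ is a universal constant whose value may change from line to line, and $\ell_n=\log\log(16n)$. We measure the size of a class by two numbers.

\begin{definition}
The complexities of $\mF$ of order one and two are
\begin{align*}
\rho(\mF)&=\sup\Big\{\Ex\sup_{f\in\mF}\sum_{i=1}^m\eps_iw_if(u_i):\ m\ge1,\ u_i\in\mZ^2,\ \sum_iw_i^2\le1\Big\},\\
\kappa_n(\mF)&=\sup\Big\{\Ex\sup_{f\in\mF}\sum_{i,j=1}^n\eps_i\eps_j'w_{ij}f(z_i,z_j'):\ z_i,z_j'\in\mZ,\ \sum_{i,j}w_{ij}^2\le1\Big\}.
\end{align*}
\end{definition}

Taking equal weights shows that $\rho/\sqrt n$ bounds the usual Rademacher average and that $\kappa_n/n$ bounds the usual normalized chaos. Both numbers are homogeneous, and both are unchanged when $\mF$ is replaced by $-\mF$ or by its convex hull. Also, $\kappa_n$ is nondecreasing in $n$.

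{\bf Assumption 1.} The number $\rho=\rho(\mF)$ is finite, and the functions in $\mF$ take values in an interval $J\subset\R$.

Taking $m=1$ gives
\begin{equation}
\label{diam}
|f(u)-f'(u)|\le2\rho\qquad(f,f'\in\mF,\ u\in\mZ^2).
\end{equation}
Treating the rows of $(w_{ij})$ separately gives $\kappa_n(\mF)\le\sqrt n\,\rho$, so $\kappa_n(\mF)$ is finite.

{\bf Assumption 2.} For every $u$ the function $\phi(\cdot,u)$ is $L$-Lipschitz on $\R$.

The ordinary contraction principle \citep[Theorem 4.12 and its proof]{ledtal:91} states that
$$\Ex\sup_{t\in T}\sum_i\eps_i\chi_i(t_i)\le L\,\Ex\sup_{t\in T}\sum_i\eps_it_i$$
for bounded $T\subset\R^m$ and $L$-Lipschitz functions $\chi_i$. Hence $\rho(\phi\circ\mF)\le L\rho(\mF)$. The corresponding statement for $\kappa_n$ involves the second modulus of smoothness
$$
\omega(\sigma)=\sup\big\{|\phi(t+\tau,u)-2\phi(t,u)+\phi(t-\tau,u)|:\ t\in J,\ 0\le\tau\le\sigma,\ u\in\mZ^2\big\}.
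$$
We call $\mF$ a Hilbert ball if $\mF=\{\langle\theta,\psi(\cdot)\rangle:\|\theta\|\le B\}$ for a map $\psi$ from $\mZ^2$ to a Hilbert space.

\begin{theorem}
\label{main}
Under Assumptions 1 and 2, for all $n\ge1$ and $\sigma>0$,
\begin{equation}
\label{main1}
\sqrt{\kappa_n(\phi\circ\mF)}\le\sqrt{L\,\kappa_n(\mF)}+C\sqrt{\omega(\sigma)\Big(n+\frac{\ell_n\rho^2}{\sigma^2}\Big)}\,.
\end{equation}
If each $\phi(\cdot,u)$ has a derivative that is $\Lambda$-Lipschitz on $J$, then
\begin{equation}
\label{main2}
\sqrt{\kappa_n(\phi\circ\mF)}\le\sqrt{L\,\kappa_n(\mF)}+C\rho\sqrt{\Lambda\,\ell_n}\,.
\end{equation}
If $\mF$ is a Hilbert ball, both inequalities hold with $\ell_n$ replaced by $1$.
\end{theorem}

The constant in front of the first term is one, which is optimal for the linear loss. It allows \eqref{main2} to be iterated without a universal constant being raised to the number of iterations.

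To pass to $U$-processes we add a standard condition.

{\bf Assumption 3.} The class $\phi\circ\mF$ consists of measurable functions bounded in absolute value by $b$. It has a countable subclass such that every member is the pointwise limit of a sequence from that subclass.

\begin{theorem}
\label{uproc}
Let Assumptions 1--3 hold and put $N=\lfloor n/2\rfloor$. Then
\begin{equation}
\label{u1}
\Ex\sup_{f,f'\in\mF}\big[D_n(\phi_f)-D_n(\phi_{f'})\big]\le\frac{8\,\kappa_N(\phi\circ\mF)}{N}.
\end{equation}
Moreover, for every $x\ge1$, with probability at least $1-2e^{-x}$,
\begin{equation}
\label{u2}
\sup_{f\in\mF}|D_n(\phi_f)|\le C\left[\frac{L\kappa_n(\mF)}n+\omega\Big(\rho\sqrt{\frac{\ell_n}{n}}\Big)+\frac{L\rho\sqrt x+bx}{n}\right].
\end{equation}
For Hilbert balls $\ell_n$ can be replaced by $1$.
\end{theorem}

Theorem \ref{uproc} reduces pairwise learning to a problem about independent variables. Let $\hat f$ minimize $Q_n$ and let $f^*$ minimize $Q$ over $\mF$. Write $G_n(f)$ for the first term on the right of \eqref{hoeff}. Suppose that
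\begin{equation}
\label{local}
G_n(f^*)-G_n(f)\le\tfrac12\big[Q(f)-Q(f^*)\big]+r\qquad\text{for all }f\in\mF.
\end{equation}
This is the usual conclusion of a localization argument \citep{bbm:05}, applied to the conditional losses $\bar\phi_f$ alone. Since $Q_n(\hat f)\le Q_n(f^*)$, the decomposition \eqref{hoeff} gives
\begin{equation}
\label{oracle}
Q(\hat f)-Q(f^*)\le2r+4\sup_{f\in\mF}|D_n(\phi_f)|.
\end{equation}
For a smooth loss and a class with bounded $\kappa_n$, the last term is $O(\ell_n/n)$. This extends the reduction that \citet{clv:08} obtain for VC classes to the norm-bounded classes of the next section.

\section{Discussion on assumptions}
\label{discussion}

We first compute $\rho$ and $\kappa_n$ for standard classes. Then we show that the modulus $\omega$ cannot be removed from the bounds.

\subsection{On the two complexities}

In this subsection the loss has a $\Lambda$-Lipschitz derivative on $J$.

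{\it Kernel classes.} Let $\mF$ be a Hilbert ball of radius $B$ with $\|\psi\|\le1$. The variables $\eps_i\eps_j'$ are orthonormal, so $\Ex\|\sum\eps_i\eps_j'w_{ij}\psi(z_i,z_j')\|^2\le1$. Thus $\kappa_n\le B$, and in the same way $\rho\le B$. Theorem \ref{main} gives
$$
\kappa_n(\phi\circ\mF)\le C(LB+\Lambda B^2),
$$
with no condition on the eigenvalues of the kernel.

{\it The Lasso.} Let $|\psi_1|,\ldots,|\psi_m|\le1$, $\mF_0=\{\pm\psi_1,\ldots,\pm\psi_m\}$ and $\mF=B\,\conv\,\mF_0$. Then $\rho\le B\sqrt{2\log(2m)}$. By Lemma \ref{conc} below, the chaos of a single element of $\mF_0$ has $p$-th norm at most $Cp$. Taking $p=1+\log(2m)$ gives $\kappa_n\le CB\log(2m)$. Therefore
$$
\kappa_n(\phi\circ\mF)\le C(LB+\Lambda B^2\ell_n)\log(2m).
$$

{\it Networks.} Let $B\ge1$ and $\mF_{d+1}=\tanh\circ\,(B\,\conv\,\mF_d)$. The class $\mF_d$ consists of networks of depth $d$ and arbitrary width in which the weights entering each unit have $l_1$-norm at most $B$. Ordinary contraction gives $\rho(\mF_d)\le B^d\sqrt{2\log(2m)}$, and \eqref{main2} gives
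$$
\sqrt{\kappa_n(\mF_{d+1})}\le\sqrt{B\,\kappa_n(\mF_d)}+CB^{d+1}\sqrt{\ell_n\log(2m)}.
$$
By induction, $\kappa_n(\mF_d)\le C(d+1)^2B^{2d}\,\ell_n\log(2m)$.

As an illustration, let $P$ be uniform on $\{-1,1\}^m$. Suppose that the network and the label of a pair $(z,z')$ depend only on the vector of agreements $(z_kz_k')_{k\le m}$. Then every $\bar\phi_f$ is constant, so \eqref{local} holds with $r=0$. For fixed $B$, $d$ and confidence level, \eqref{oracle} bounds the excess risk by $O(\ell_n\log(2m)/n)$, with no margin condition. Up to $\ell_n$, this is the rate in $n$ that $n^2$ independent pairs would give.

\subsection{On the modulus of smoothness}

Consider the ranking model \eqref{rank} with an $L$-Lipschitz function $\phi$. Write $\omega(\sigma;K)$ for its modulus with $J=[-K,K]$. Let $\mathfrak D_n$ be the supremum of
\begin{equation}
\label{osc}
\Ex\sup_{\|\theta\|,\|\theta'\|\le B}\big[D_n(\phi_\theta)-D_n(\phi_{\theta'})\big]
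\end{equation}
over all distributions of $(X,Y)$ with $X$ in the unit ball of a separable Hilbert space.

\begin{theorem}
\label{lower}
For every $L$-Lipschitz $\phi$, every $B>0$ and every $n\ge2$,
$$
\frac15\,\omega\Big(\frac B{\sqrt n};B\Big)\le\mathfrak D_n\le C\left[\omega\Big(\frac B{\sqrt n};2B\Big)+\frac{LB}n\right].
$$
The lower bound also holds when $\theta$ ranges over the $l_1$-ball of radius $B$ and $X\in\{-1,1\}^m$, for some $m\le40n$.
\end{theorem}

\begin{proof}
The linear rules form a Hilbert ball with $\rho,\kappa_N\le2B$ and values in $[-2B,2B]$. The upper bound follows from \eqref{u1} and \eqref{main1} with $\sigma=B/\sqrt n$.

For the lower bound, let $M$ be a power of two with $10n\le M<20n$. Let $P$ be uniform on $2M$ atoms, half with $y=1$ and half with $y=-1$. We choose the predictors so that every score of the form
\begin{equation}
\label{score}
\langle\theta,x(z)\rangle=\tfrac t2\,y(z)+v(z),\qquad|t|\le B,\quad\sum_zv(z)^2\le\frac{B^2}4,
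\end{equation}
is realized by an admissible $\theta$.

In the Hilbert case, take orthonormal vectors $e_0,e_z$ and put $x(z)=(y(z)e_0+e_z)/\sqrt2$. Then \eqref{score} holds with $\|\theta\|^2=t^2/2+2\|v\|_2^2\le B^2$. In the $l_1$ case, let the $x(z)$ be the rows of a Hadamard matrix $H$ of order $2M$ that has $y$ as a column. Then $v=H\theta_1$ for $\theta_1=H^Tv/(2M)$, and $\|\theta_1\|_1\le\sqrt{2M}\|\theta_1\|_2=\|v\|_2$. So \eqref{score} holds with $\|\theta\|_1\le B$.

Fix $|t|\le B$ and $0\le\tau\le B/\sqrt n$, and put $\Delta=\phi(t+\tau)-2\phi(t)+\phi(t-\tau)$. Let $S_+$ and $S_-$ be the sets of positive and negative atoms that occur in the sample. For signs $\alpha,\beta$, let $\theta(\alpha,\beta)$ realize \eqref{score} with $v=\alpha\tau/2$ on $S_+$, $v=-\beta\tau/2$ on $S_-$, and $v=0$ elsewhere. The kernel
$$
h=\sum_{\alpha,\beta=\pm1}\alpha\beta\,\phi_{\theta(\alpha,\beta)}
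$$
equals $\Delta$ on $(S_+\times S_-)\cup(S_-\times S_+)$. On any other pair the loss does not depend on at least one of the two signs, so $h$ vanishes there.

Let $n_+$ and $n_-$ be the numbers of positive and negative observations. Since $P(S_\pm)\le n/(2M)$,
$$
|D_n(h)|\ge|\Delta|\left(\frac{2n_+n_-}{n(n-1)}-\frac nM\right).
$$
The expectation of the bracket is at least $\frac12-\frac1{10}$. For a given sample $D_n$ is linear, so $|D_n(h)|$ is at most twice the supremum in \eqref{osc}. Hence \eqref{osc} is at least $|\Delta|/5$.
\end{proof}

For the hinge loss and $B\ge1$ the theorem gives $\mathfrak D_n\asymp B/\sqrt n$. By \eqref{u1}, in this example $\kappa_n(\phi\circ\mF)$ is of order $B\sqrt n$, while $\kappa_n(\mF)\le2B$. So the literal analogue of the ordinary contraction principle fails by a factor $\sqrt n$.

For the logistic loss and $1\le B\le\sqrt n$ we get $\mathfrak D_n\asymp B^2/n$, so the term with $\rho$ in \eqref{main2} is needed as well. All intermediate powers of $n$ occur. For fixed $B\ge1$ and $1\le\gamma\le2$, the loss $\max(0,1-t)^\gamma$, continued affinely to the left of $-3B$, has $\mathfrak D_n\asymp n^{-\gamma/2}$.

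\section{Conclusions}
\label{conclusions}

The Rademacher chaos of order two obeys a contraction principle in which the loss enters through its first and second differences. On Hilbert balls this determines the order of the degenerate part of the empirical risk for the standard losses. For smooth losses it shows that the degenerate part is of order $1/n$, up to $\log\log n$, on the other norm-bounded classes considered here.

Two questions remain. We have not determined whether some factor growing with $n$ is necessary for general classes. In our proof $\ell_n$ comes only from Lemma \ref{partitions}. We have also treated only pairs. For losses on $k$-tuples one may expect the $k$-th modulus of smoothness to take the place of the second, but we do not prove this.

\section*{Appendix}

Appendix \ref{stochar} bounds the chaos for a given sequence of partitions of $\mF$ and derives Theorem \ref{uproc} from Theorem \ref{main}. Appendix \ref{detar} constructs the partitions and completes the proof of Theorem \ref{main}.

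\appendix

\section{Stochastic arguments}
\label{stochar}

Fix points $z_i,z_j'$ and weights with $\sum w_{ij}^2=1$. Identify $\mF$ with the set $T$ of matrices $t=(f(z_i,z_j'))_{i,j\le n}$, and write $\kappa=\kappa_n(\mF)$. Products of two matrices are entrywise, as are $\phi(t)$ and the derivative $\phi'(t)$. For a matrix $s$ put
$$
[\![s]\!]=\sum_{i,j}\eps_i\eps_j's_{ij},\qquad\|s\|_F^2=\sum_{i,j}s_{ij}^2,\qquad|s|_q^q=\sum_{i,j}w_{ij}^2|s_{ij}|^q.
$$
Thus $|\cdot|_q$ is the $L_q$ seminorm of the probability measure $\nu=(w_{ij}^2)$, and $\|ws\|_F=|s|_2$.

A sequence $(\mA_l)_{l\ge0}$ of partitions of $T$ is admissible if each partition refines the previous one, $\mA_0=\{T\}$, and $\mA_l$ has at most $2^{2^l}$ cells. Let $\delta_l(t)$ and $\eta_l(t)$ be the diameters, in $|\cdot|_2$ and $|\cdot|_4$ respectively, of the cell of $\mA_l$ that contains $t$. Put $l_*=\lceil\log_2n\rceil$.

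\begin{theorem}
\label{chain}
Suppose that $|\phi'|\le L$ and that $\phi'$ is $\Lambda$-Lipschitz on $J$. Suppose that an admissible sequence satisfies, for a universal constant $C_0$ and all $t\in T$,
\begin{equation}
\label{adm}
\sum_{l\ge0}2^{l/2}\delta_l(t)\le C_0\rho,\qquad\sum_{l=0}^{l_*}2^l\eta_l(t)^2\le\Gamma.
\end{equation}
Then
$$
\Ex\sup_{t\in T}[\![w\phi(t)]\!]\le L\kappa+C\rho\sqrt{L\Lambda\kappa}+C\Lambda(\rho^2+\Gamma).
$$
\end{theorem}

The proof needs two lemmas. Both use Talagrand's convex concentration inequality \citep[Section 4.2]{ledoux:01}: if $G:\R^n\to\R$ is convex and $K$-Lipschitz, then
\begin{equation}
\label{convex}
\|G(\eps)-\Ex G(\eps)\|_p\le CK\sqrt p\qquad(p\ge1).
\end{equation}
For a bounded nonempty set $S$ of matrices define
$$
Y_S=\sup_{s\in S}[\![s]\!],\qquad W_S=\Ex\sup_{s\in S}\|s\eps'\|+\Ex\sup_{s\in S}\|s^T\eps\|,\qquad V_S=\sup_{s\in S}\|s\|_F.
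$$
Here $s\eps'$ is the usual product of a matrix and a vector, and the norm is Euclidean. The first lemma is a known inequality \citep{talagrand:96,bblm:05}. We include the short proof of the version that we need.

\begin{lemma}
\label{conc}
For $p\ge1$ we have $\|Y_S-\Ex Y_S\|_p\le C(\sqrt p\,W_S+pV_S)$.
\end{lemma}

\begin{proof}
Given $\eps'$, the function $Y_S$ is convex in $\eps$ with Lipschitz constant $K(\eps')=\sup_s\|s\eps'\|$. The function $K$ is convex and $V_S$-Lipschitz. Applying \eqref{convex} twice,
$$
\|Y_S-\Ex_\eps Y_S\|_p\le C\sqrt p\,\|K\|_p\le C\sqrt p\,(\Ex K+C\sqrt p\,V_S).
$$
The function $\Ex_\eps Y_S$ is convex in $\eps'$ with Lipschitz constant $\Ex\sup_s\|s^T\eps\|$. A third application of \eqref{convex} finishes the proof.
\end{proof}

The second lemma controls the mean of an affine image of $T$ by $\kappa$, and the parameter $W_S$ by $\rho$.

\begin{lemma}
\label{affine}
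Let $r$ and $a$ be matrices and let $t'\in T$. If $S\subset\{r+a(t-t'):t\in T\}$, then
$$
\Ex Y_S\le\kappa\|a\|_F,\qquad W_S\le2\|r\|_F+C\rho\|a\|_F.
$$
\end{lemma}

\begin{proof}
The first inequality follows from the definition of $\kappa$, because $\Ex[\![r-at']\!]=0$.

Let $a_i$ be the $i$-th row of $a$, and put $R_i=\sup_{t\in T}|\sum_j\eps_j'a_{ij}(t_{ij}-t'_{ij})|$. Both one-sided suprema are nonnegative, since $t'\in T$. Hence $\Ex R_i\le2\rho\|a_i\|$. By \eqref{diam}, the convex function $R_i$ is $2\rho\|a_i\|$-Lipschitz, so \eqref{convex} gives $\Ex R_i^2\le C\rho^2\|a_i\|^2$. Therefore
$$
\Ex\sup_{s\in S}\|s\eps'\|\le\|r\|_F+\Big(\sum_i\Ex R_i^2\Big)^{1/2}\le\|r\|_F+C\rho\|a\|_F.
$$
Columns are treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
We may assume $L>0$. Let $k\ge0$ be the least integer with $2^k\ge\Lambda\kappa/L$, and put $k'=\max(k,l_*)$. Choose a point in every cell, and let $t_l$ be the chosen point of the cell of $\mA_l$ that contains $t$.

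Up to level $k$ we approximate $\phi(t)$ by $\phi(t_l)$. From level $k$ on we use the tangent $P_l(t)=\phi(t_l)+\phi'(t_l)(t-t_l)$. We have $P_l(t)-P_{l-1}(t)=r_l+d_l(t-t_l)$, where
$$
r_l=\phi(t_l)-\phi(t_{l-1})-\phi'(t_{l-1})(t_l-t_{l-1}),\qquad d_l=\phi'(t_l)-\phi'(t_{l-1}).
$$
Entrywise, $|r_l|\le\frac\Lambda2(t_l-t_{l-1})^2$ and $|d_l|\le\Lambda|t_l-t_{l-1}|$. Telescoping gives
\begin{equation}
\label{decomp}
\begin{split}
\phi(t)-\phi(t_0)={}&\sum_{l=1}^k\big[\phi(t_l)-\phi(t_{l-1})\big]+\phi'(t_k)(t-t_k)\\
&+\sum_{l=k+1}^{k'}\big[r_l+d_l(t-t_l)\big]+\big[\phi(t)-P_{k'}(t)\big].
\end{split}
\end{equation}
The point $t_0$ does not depend on $t$, so $\Ex[\![w\phi(t_0)]\!]=0$. Since $|[\![s]\!]|\le n\|s\|_F$, the last term of \eqref{decomp} contributes at most $n\Lambda\eta_{k'}(t)^2\le\Lambda2^{l_*}\eta_{l_*}(t)^2\le\Lambda\Gamma$.

The remaining terms are of three kinds, and each has a level $l$. The middle term has level $k$. Fix a term and a cell $A\in\mA_l$ of its level. Let $S$ be the set of values of this term, multiplied by $w$, as $t$ runs over $A$. The points $t_l,t_{l-1}$ and the diameters of levels $l,l-1$ are constant on $A$. Lemma \ref{affine} and the Cauchy--Schwarz inequality give the following upper bounds.
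$$
\begin{array}{l|ccc}
\text{term}&\Ex Y_S&W_S&V_S\\ \hline
\phi(t_l)-\phi(t_{l-1})&0&2L\delta_{l-1}&L\delta_{l-1}\\
\phi'(t_k)(t-t_k)&L\kappa&CL\rho&L\delta_k\\
r_l+d_l(t-t_l)&\Lambda\kappa\,\delta_{l-1}&C\Lambda(\rho\,\delta_{l-1}+\eta_{l-1}^2)&2\Lambda\eta_{l-1}^2
\end{array}
$$

For a set $S$ of level $l$ put $b_S=2^{l/2}W_S+2^lV_S$. Let $\xi$ be the maximum of $|Y_S-\Ex Y_S|/b_S$ over all these sets, with $0/0=0$. There are at most $2\cdot2^{2^l}$ sets of level $l$. Lemma \ref{conc} with $p=2^{l+2}$ and Markov's inequality give, for $x\ge2$,
$$
\Pro(\xi>Cx)\le\sum_{l\ge0}2\cdot2^{2^l}x^{-4\cdot2^l}\le4x^{-3}.
$$
Thus $\Ex\xi\le C$.

For a given $t$, we bound each term by $\Ex Y_S+\xi b_S$ and sum using \eqref{adm}. Uniformly in $t$, the terms of the first kind contribute at most $C\xi L\rho2^{k/2}$. The middle term contributes at most $L\kappa+C\xi L\rho2^{k/2}$. The terms of the third kind contribute at most
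$$
C\Lambda\kappa\rho\,2^{-k/2}+C\xi\Lambda(\rho^2+\Gamma).
$$
If $k=0$, there are no terms of the first kind and only one set $S$ for the middle term, whose expected contribution is then at most $L\kappa$. Therefore
$$
\Ex\sup_{t\in T}[\![w\phi(t)]\!]\le L\kappa+C\rho\Big(L2^{k/2}\,\mathbb I(k>0)+\Lambda\kappa2^{-k/2}\Big)+C\Lambda(\rho^2+\Gamma).
$$
By the choice of $k$, the large bracket is at most $3\sqrt{L\Lambda\kappa}$.
\end{proof}

The passage to $U$-processes uses averaging over permutations followed by Jensen's inequality. The device goes back to \citet{hoeffding:63} and is applied to suprema by \citet{clv:08} and \citet{rej:15}. Here the averaged statistics use all pairs between two halves of the sample, which preserves the order $1/n$.

\begin{proof}[Proof of Theorem \ref{uproc}]
For a permutation $\pi$ of $\{1,\ldots,n\}$, let $P_\pi$ and $P_\pi'$ be the empirical measures of $(Z_{\pi(i)})_{i\le N}$ and $(Z_{\pi(N+j)})_{j\le N}$. Every ordered pair of distinct indices occurs equally often as $(\pi(i),\pi(N+j))$, so
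$$
D_n(h)=\frac1{n!}\sum_\pi\iint h\,d(P_\pi-P)\,d(P_\pi'-P).
$$
Let $\Psi$ be convex and nondecreasing. Apply Jensen's inequality to the average over $\pi$, and then symmetrize in each of the two independent halves. This gives
$$
\Ex\Psi\Big(\sup_fD_n(\phi_f)\Big)\le\Ex\Psi\Big(\frac{4Y}N\Big),\qquad Y=\sup_f\frac1N\sum_{i,j=1}^N\eps_i\eps_j'\phi_f(Z_i,Z_{N+j}).
$$
The same bound holds for $-D_n$. Given the sample, the mean of $Y$ lies between $0$ and $\kappa_N(\phi\circ\mF)$. Taking $\Psi$ to be the identity proves \eqref{u1}.

Next apply Lemmas \ref{conc} and \ref{affine}, given the sample, to the class $\phi\circ\mF$ with all weights equal to $1/N$. Here $V_S\le b$ and $W_S\le2b+CL\rho$. Hence
$$\|Y\|_p\le\kappa_n(\phi\circ\mF)+C(L\rho\sqrt p+bp).$$
Take $\Psi(y)=\max(y,0)^p$ with $p=x$, and use Markov's inequality for both signs of $D_n$. Finally, bound $\kappa_n(\phi\circ\mF)$ by \eqref{main1} with $\sigma=\rho\sqrt{\ell_n/n}$. If $\rho=0$, then $\kappa_n(\phi\circ\mF)=0$ and this step is not needed. We obtain \eqref{u2}.
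\end{proof}

\section{Deterministic arguments}
\label{detar}

It remains to find partitions satisfying \eqref{adm}. We keep the notation of Appendix \ref{stochar}.

\begin{lemma}
\label{partitions}
There is an admissible sequence satisfying \eqref{adm} with $\Gamma=C\ell_n\rho^2$. For a Hilbert ball one can take $\Gamma=C\rho^2$.
\end{lemma}

The proof rests on the following entropy estimate. Bounds of this kind are known through the combinatorial dimension \citep{rudver:06}. We need the dependence on $q$, so we give a proof. Its counting step is the disambiguation argument of \citet{ahhm:21}.

\begin{lemma}
\label{entropy}
For $q\ge4$ and $l\ge0$, the set $T$ has a partition into at most $2^{2^l}$ cells of $|\cdot|_q$-diameter at most $Cq\rho\,2^{-l/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{entropy}]
Let $\tau>0$ and $0<\beta\le\frac12$. Suppose that $t^1,\ldots,t^M\in T$ satisfy $\nu(|t^a-t^{a'}|>\tau)>\beta$ whenever $a\ne a'$. We first show that
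\begin{equation}
\label{pack}
\log M\le C\,\frac{\rho^2}{\tau^2}\log^2\frac2\beta.
\end{equation}
We may assume $M\ge2$.

{\it Random tests.} Let $\chi:\R\to[-1,1]$ take independent uniform signs at the multiples of $\tau/2$ and be linear in between. It is $(4/\tau)$-Lipschitz. If $|y-y'|>\tau$, the values $\chi(y)$ and $\chi(y')$ are determined by disjoint pairs of nodes. So they are opposite elements of $\{-1,1\}$ with probability at least $1/8$.

Draw $K=\lceil16\beta^{-1}\log M\rceil$ independent pairs $(e_k,\chi_k)$, where $e_k$ is an entry with law $\nu$ and $\chi_k$ is an independent copy of $\chi$. Put $x^a=(\chi_k(t^a_{e_k}))_{k\le K}$. Say that two vectors conflict if in some coordinate one equals $1$ and the other equals $-1$. A given pair fails to conflict with probability at most $(1-\beta/8)^K\le M^{-2}$. We fix an outcome in which all pairs conflict.

A family of vectors shatters $E\subset\{1,\ldots,K\}$ if every element of $\{-1,1\}^E$ is the restriction of one of its members. Let $v\ge1$ be the largest size of a set $E$ shattered by $H_0=\{x^1,\ldots,x^M\}$. For such a set, ordinary contraction gives
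$$
v=\Ex\max_a\sum_{k\in E}\eps_kx_k^a\le\frac4\tau\,\rho\sqrt v.
$$
Hence $v\le16\rho^2/\tau^2$.

{\it Counting.} Let $g(H)$ be the number of sets shattered by a family $H$, so that $g(H)\ge1$ when $H$ is nonempty. For a coordinate $k$ put $H_\pm=\{x\in H:x_k=\pm1\}$. A set shattered by $H_+$ or $H_-$ does not contain $k$. If $E$ is shattered by both, then $H$ shatters $E\cup\{k\}$. Therefore $g(H)\ge g(H_+)+g(H_-)$.

Encode $x\in H_0$ as follows. Start with $H=H_0$. For $k=1,\ldots,K$, predict the sign $y$ with the larger value of $g(H_y)$, breaking ties in favour of $+1$. If $x_k=-y$, record $k$ and replace $H$ by $H_{-y}$. Otherwise leave $H$ unchanged.

The vector $x$ stays in $H$, and each record at least halves $g(H)$. So there are at most $m=\lfloor\log_2g(H_0)\rfloor$ records. The set of records determines the whole run, and with it a sign vector that agrees with $x$ wherever $x_k=\pm1$. Conflicting vectors therefore have different sets of records.

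We have $v\le m\le K$ and $m\le v\log_2(eK/v)$. It follows that
$$
\log M\le m\log\frac{eK}m\le2v\log^2\frac{eK}v.
$$
Since $K\le18\beta^{-1}\log M$, the ratio $\lambda=v^{-1}\log M$ satisfies $\lambda\le2\log^2(50\lambda/\beta)$. This implies $\lambda\le C\log^2(2/\beta)$, which proves \eqref{pack}.

{\it Combining the scales.} For $j\ge0$ put $\tau_j=2^j\tau$ and $\beta_j=4^{-q(j+1)}$. Take a maximal separated family with these parameters. Assign each $t\in T$ to a member from which it is not separated. This gives a partition in which two points of one cell satisfy $\nu(|t-t'|>2\tau_j)\le2\beta_j$. By \eqref{diam}, the partition is trivial for large $j$.

By \eqref{pack}, the logarithm of the number of cells of the common refinement is at most
$$
C\frac{\rho^2}{\tau^2}\sum_{j\ge0}4^{-j}q^2(j+1)^2\le C\,\frac{q^2\rho^2}{\tau^2}.
$$
Two points of one cell of the refinement satisfy
$$
|t-t'|_q^q\le(2\tau)^q+\sum_{j\ge0}2\beta_j(4\tau_j)^q=(2\tau)^q+2\tau^q\sum_{j\ge0}2^{-jq}\le(3\tau)^q.
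$$
It remains to take $\tau=Cq\rho\,2^{-l/2}$ with $C$ large enough. If $\rho=0$, then $T$ is a single point and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma \ref{partitions}]
Let $g_{ij}$ be independent standard normal variables. Conditioning on their absolute values,
$$
\Ex\sup_{t\in T}\sum_{i,j}g_{ij}w_{ij}t_{ij}\le\rho\,\Ex\Big(\sum_{i,j}g_{ij}^2w_{ij}^2\Big)^{1/2}\le\rho.
$$
The majorizing measure theorem \citep[Theorem 2.1.1]{talagrand:05} provides an admissible sequence $(\mathcal B_l)$ for which $\sup_t\sum_l2^{l/2}\delta_l(t)$ is at most $C$ times the left-hand side.

Let $\mathcal C_l$ be the partitions of Lemma \ref{entropy} with $q=5+\log(l_*+1)$. Put $\mA_0=\mA_1=\{T\}$. For $l\ge2$, let $\mA_l$ be the common refinement of $\mathcal B_{l-2},\mathcal C_0,\ldots,\mathcal C_{l-2}$. This sequence is admissible. Using \eqref{diam} at levels $0$ and $1$, we see that it satisfies the first inequality in \eqref{adm}, and that the cells of $\mA_l$ have $|\cdot|_q$-diameter at most $Cq\rho2^{-l/2}$.

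Put $\vartheta=2/(q-2)$. By H\"older's inequality, $|s|_4^2\le|s|_2^{1-\vartheta}|s|_q^{1+\vartheta}$. Therefore
$$
\sum_{l=0}^{l_*}2^l\eta_l^2\le(Cq\rho)^{1+\vartheta}\sum_{l=0}^{l_*}\big(2^{l/2}\delta_l\big)^{1-\vartheta}\le(Cq\rho)^{1+\vartheta}(l_*+1)^\vartheta(C\rho)^{1-\vartheta}\le Cq\rho^2.
$$
The last step uses $(l_*+1)^\vartheta\le e^2$ and $q^\vartheta\le4$. Since $q\le C\ell_n$, the first claim follows.

For the second claim we use a theorem of \citet[Section 3.1]{talagrand:05} on uniformly convex bodies, in the following special case. Suppose that a Euclidean ball can be covered, for every $l\ge0$, by $2^{2^l}$ sets of diameter at most $D2^{-l/2}$ in some other norm. Then the ball has an admissible sequence whose cell diameters $\eta_l$ in that norm satisfy $\sup_t\sum_l2^l\eta_l(t)^2\le CD^2$.

For a Hilbert ball, the entries with $w_{ij}\ne0$ depend only on the projection of $\theta$ onto the span of the corresponding vectors $\psi(z_i,z_j')$. On this span $|\cdot|_4$ induces a norm. Lemma \ref{entropy} with $q=4$ verifies the hypothesis with $D=C\rho$. Using the resulting sequence in place of $(\mathcal C_l)$ gives $\Gamma=C\rho^2$.
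\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $\phi'$ is $\Lambda$-Lipschitz on $J$. Combine Theorem \ref{chain} with Lemma \ref{partitions}, and take the supremum over points and weights. We obtain
$$
\kappa_n(\phi\circ\mF)\le L\kappa+C\rho\sqrt{L\Lambda\kappa}+C\Lambda\ell_n\rho^2\le\big(\sqrt{L\kappa}+C\rho\sqrt{\Lambda\ell_n}\big)^2,
$$
which is \eqref{main2}.

For a general loss, let $U$ and $U'$ be independent and uniform on $[-\frac12,\frac12]$. Define the Steklov average $\phi^\sigma(t,u)=\Ex\,\phi(t+\sigma(U+U'),u)$. It is $L$-Lipschitz, and its second derivative in $t$ equals
$$
\sigma^{-2}\big[\phi(t+\sigma,u)-2\phi(t,u)+\phi(t-\sigma,u)\big].
$$
So \eqref{main2} applies to $\phi^\sigma$ with $\Lambda=\omega(\sigma)/\sigma^2$.

The variable $U+U'$ is symmetric, so $|\phi-\phi^\sigma|\le\omega(\sigma)/2$ on $J$. Since $\sum|w_{ij}|\le n$,
$$
\kappa_n(\phi\circ\mF)\le\kappa_n(\phi^\sigma\circ\mF)+\tfrac12\,n\,\omega(\sigma).
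$$
Taking square roots gives \eqref{main1}. For Hilbert balls, the second claim of Lemma \ref{partitions} removes $\ell_n$ from both steps.
\end{proof}

\end{document}
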